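# Optimal Sobolev Regularity of Two-Parameter Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-parameter flow turns transports from a Gaussian to time marginals $\rho(t)$ into a physics-time velocity $u$. The existing $H^1$ estimate for $u$ is exponential in the second derivatives of the sampling-time velocity. For the exact flow-matching velocity, we remove these derivatives and prove that
$$\|u\|_{W^{1,p}(\rho)}\asymp\|\partial_t\log\rho\|_{L^p(\rho)},\qquad 1<p<\infty,$$
with dimension-free constants. Consequently, $u$ minimizes all these Sobolev norms among admissible velocities, up to constant factors. For strongly log-concave marginals with condition number $\kappa$, we show that the best dimension-free constant in the $L^2$ bound on the Jacobian of $u$ has order exactly $\sqrt\kappa$.

## 1 Introduction

### 1.1 Regularity of Population Dynamics

**Motivation: Selecting a regular velocity.** Population dynamics inference seeks a velocity that reproduces given densities $\rho(t)$ on $\mathbb R^d$. A field $w$ is admissible if $\partial_t\rho+\nabla\cdot(\rho w)=0$, that is,
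$$\delta_\rho w=h,\qquad \delta_\rho w:=-\rho^{-1}\nabla\cdot(\rho w),\qquad h:=\partial_t\log\rho .$$
This equation has many solutions. The selected one must be fitted by regression and then integrated, so its regularity matters.

**The existing estimate.** Schwerdtner, Blickhan and Peherstorfer (2026) select a solution as follows. For each physics time $t$, a velocity $v(\cdot,t,s)$ generates a flow $\Phi(\cdot,t,s)$ in sampling time $s\in[0,1]$ that carries $\nu=\mathcal N(0,I)$ to $\rho(t)$. The physics-time velocity is defined by $\partial_t\Phi=u\circ\Phi$. For $v$ of class $C^2$ in all arguments, with $\nabla v$ and $\nabla^2v$ bounded, their Proposition 2.3 states
$$\|u\|_{H^1(\rho)}(t,1)\le\int_0^1\|\partial_tv\|_{H^1(\rho)}\exp\Big(\int_s^1\big(\tfrac12\|\nabla^2v\|_\infty+2\|\nabla v\|_\infty\big)\,d\sigma\Big)ds. \tag{1}$$
They ask which structure of $v$ gives control of further quantities, including the curl and the Lipschitz constant of $u$.

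**Example: A density with a kink.** For $\rho\propto e^{-x^2/2-|x|}$, the flow-matching velocity makes the exponent in (1) infinite. Even for $\rho=\nu$, the right-hand side can be infinite although $h\in L^2(\rho)$ (Appendix A.3). Our results give a finite bound in both cases.

### 1.2 Our Approach: Transporting the Curl

The flow-matching velocity is a gradient. The two source terms in the evolution equation for $Du$, which contain $\nabla^2v$ and $\nabla\partial_tv$, are therefore symmetric matrices. They drop out of the equation for the curl of $u$. The weighted divergence of $u$ is known at every sampling time, since it is a conditional expectation of $h$. A dimension-free div–curl inequality then closes the estimate.

### 1.3 Related Work and Optimal Transport

**Heat-flow maps.** For flow matching, $\Phi(\cdot,t,1)$ is the map of Kim and Milman (2012). Its spatial Lipschitz regularity is studied by Mikulincer and Shenfeld (2023), Brigati and Pedrotti (2025), and Stéphanovitch (2026).

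**Dependence on the target.** Scarvelis and Solomon (2025) compute derivatives of the score and of generated samples with respect to the target. Chewi, Pooladian and Zhang (2025) prove stability of the map in relative Fisher information. Chewi, Eichinger and Pooladian (2026) prove $L^2$ stability in relative entropy and, up to a logarithm, in $W_2$. These bounds need regularity of only one target, but they control the values of the map, which corresponds to the size of $u$. We control one more derivative. For Brenier maps, entropy bounds at the level of Jacobians go back to Kolesnikov (2010); see also Fang and Nolot (2012).

**Borrowed tools.** Transporting the curl and recovering the gradient by an elliptic estimate is a classical strategy in fluid mechanics. Our elliptic estimate is a weighted version of the inequalities of Gaffney and Meyer, which we derive from Bakry (1987). Our lower bound uses a high-dimensional radial coordinate to emulate an anisotropic Ornstein–Uhlenbeck flow between non-commuting Gaussians. Kim and Milman (2012) and Tanana (2017) used such anisotropic flows to compare heat-flow and Brenier maps.

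### 1.4 Summary of Contributions

(a) For flow matching, we replace (1) by a two-sided, dimension-free estimate for every $1<p<\infty$, under weaker assumptions (Theorem 2.4).

(b) For strongly log-concave marginals, we bound the Jacobian, curl and Lipschitz constant of $u$ (Theorem 2.5). We deduce $H^1$ stability of the Kim–Milman map (Corollary 2.7).

(c) We prove that the factor $\sqrt\kappa$ in the Jacobian bound is necessary (Theorem 2.6).

## 2 Sobolev Regularity of Two-Parameter Flows

We write $|\cdot|$ for Euclidean and Frobenius norms, $(Dw)_{ij}=\partial_jw_i$, and $\|w\|_{W^{1,p}}=\|w\|_p+\|Dw\|_p$. Norms at sampling time $s$ are taken with respect to the law $\rho_s$ of the flow at that time, with $\rho_1=\rho$. Throughout, $1<p<\infty$. Proofs are in Appendix B.

### 2.1 Sampling-Time Velocity and Assumptions

Fix a density $\rho=e^{-V}$ with finite first moment. Let $X\sim\rho$ and $a\sim\nu$ be independent, and let $\rho_s=e^{-V_s}$ be the law of $I_s=(1-s)a+sX$. Given $I_s=x$, the law of $X$ is
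$$\pi(dy)=\pi_{x,s}(dy)\propto\exp\Big(\frac{s\,x\cdot y}{(1-s)^2}-\frac{s^2|y|^2}{2(1-s)^2}\Big)\rho(dy).$$
The flow-matching velocity $v(x,s)=\mathbb E[X-a\mid I_s=x]$ satisfies the standard identities
$$v=\frac{\mathbb E_\pi X-x}{1-s},\qquad Dv=\frac{s\operatorname{Cov}_\pi(X)}{(1-s)^3}-\frac I{1-s}=\frac{I-(1-s)\nabla^2V_s}{s}. \tag{2}$$
Another schedule with increasing signal-to-noise ratio only rescales space and reparametrizes $s$. It leaves $\Phi$ and $u$ unchanged at $s=1$.

**Assumption 2.1.** For some $\ell\ge1$:

- (A1) $\|Dv(x,s)\|_{\rm op}\le\ell$ for all $x$ and all $s<1$.
- (A2) $V=W+F$, where $W\in C^2$, $\|\nabla^2W\|_{\rm op}\le\ell$, and $F$ is $\ell$-Lipschitz.

For the velocity (2), the assumptions behind (1) imply Assumption 2.1 (Appendix A.1). It also holds, with dimension-free $\ell$, whenever $0\prec mI\preceq\nabla^2W\preceq MI$ and $F$ is Lipschitz (Appendix A.2). This includes the kink example and finite Gaussian mixtures with a common covariance.

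### 2.2 Physics-Time Velocity as a Linear Operator

Let $h\in L^p(\rho)$ be centered, and put $h_s(x)=\mathbb E_\pi h$ and $h_1=h$. The derivative of (2) under the perturbation $\partial_t\rho=h\rho$ is
$$b(x,s)=\frac{\operatorname{Cov}_\pi(h,X)}{1-s}=\frac{1-s}{s}\nabla h_s(x). \tag{3}$$
Let $\Phi_s$ be the flow of $v$, and let $J_s$ solve $\partial_sJ_s=Dv(\Phi_s,s)J_s$ with $J_0=I$. Following Schwerdtner et al. (2026, Proposition 2.2), set
$$U_s=J_s\int_0^sJ_\sigma^{-1}b(\Phi_\sigma,\sigma)\,d\sigma,\qquad u_s=U_s\circ\Phi_s^{-1},\qquad \mathcal U_\rho h=u_1. \tag{4}$$

**Proposition 2.2.** *Under Assumption 2.1, $\|u_s\|_p\le C(p,\ell)\|h\|_p$ for $s\in[0,1]$. If $h$ is bounded, then:*

1. *$u_s$ and each of its spatial derivatives are bounded, uniformly for $s$ in compact subsets of $[0,1)$;*
2. *$u_s\to u_1$ locally uniformly as $s\to1$;*
3. *$\delta_{\rho_s}u_s=h_s$ for all $s\in[0,1]$.*

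### 2.3 Flow Consistency and the Curl

Write $Du_s=S_s+A_s$, with $S_s$ symmetric and $A_s$ antisymmetric. Let $\omega(s)$ be the supremum over $x$ of the difference between the extreme eigenvalues of the symmetric part of $Dv(x,s)$.

**Proposition 2.3.** *Under Assumption 2.1, for bounded $h$, $s<1$ and $1\le q\le\infty$,*
$$\|Du_s\|_q\le\int_0^se^{\int_\sigma^s\omega}\,\big\|Db+(u_\sigma\cdot\nabla)Dv\big\|_q\,d\sigma, \tag{5}$$
$$\|A_s\|_q\le\int_0^s\omega(\sigma)\|S_\sigma\|_q\,d\sigma. \tag{6}$$
*Inequality (5) also holds up to $s=1$ for every velocity $v$ allowed in (1), with $b=\partial_tv$. So does (6) if that velocity is a gradient.*

For a general learned $v$, inequality (5) already moves $\nabla^2v$ out of the exponent. In (6), both $\nabla^2v$ and $\partial_tv$ have disappeared.

### 2.4 Optimal Regularity of the Physics-Time Velocity

**Theorem 2.4.** *There is a constant $C=C(p,\ell)$, independent of $d$, with the following properties.*

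*(a) Let $\rho$ satisfy Assumption 2.1, let $h\in L^p(\rho)$ be centered, and put $u=\mathcal U_\rho h$. Then $\delta_\rho u=h$ and*
$$C^{-1}\|h\|_p\le\inf_{\delta_\rho w=h}\|w\|_{W^{1,p}}\le\|u\|_{W^{1,p}}\le C\|h\|_p. \tag{7}$$

*(b) Let $(\rho(t))_{t\in[0,T]}$ be weakly continuous, have bounded first moments, and satisfy Assumption 2.1 with a common $\ell$. Put $\Psi_t=\Phi(\cdot,t,1)$. The following are equivalent:*

1. *Some admissible field $w$ satisfies $\int_0^T\|w\|_{W^{1,p}(\rho(t))}\,dt<\infty$.*
2. *$\partial_t\rho=h\rho$ in distributions, with $\int_0^T\|h\|_{L^p(\rho(t))}\,dt<\infty$.*
3. *For almost every $a$, the curve $t\mapsto\Psi_t(a)$ is absolutely continuous and solves $\dot x=u(x,t)$, for a field $u$ with $\int_0^T\|u\|_{W^{1,p}(\rho(t))}\,dt<\infty$.*

*In that case $u(\cdot,t)=\mathcal U_{\rho(t)}h(t)$ for almost every $t$. Moreover, any random absolutely continuous solution of $\dot Y_t=u(Y_t,t)$ whose laws are bounded by a fixed multiple of $\rho(t)$ satisfies $Y_t=\Psi_t\Psi_0^{-1}(Y_0)$ almost surely.*

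Thus, if any admissible field has a Sobolev derivative, the two-parameter flow finds one of comparable norm. No second derivative of $v$ is assumed, in space or in time.

**Limits of the estimate.** For $d\ge2$ and $p\in\{1,\infty\}$, even the unweighted divergence equation fails to gain a full derivative (Bourgain and Brezis, 2003). Nor can $F$ be merely Hölder continuous. For $d=1$, the equation $(\rho w)'=-h\rho$ makes $\rho w$ absolutely continuous. If also $w\in W^{1,1}_{\rm loc}$, then $\rho$ is locally absolutely continuous where $w\ne0$. A nowhere differentiable $F$ therefore excludes all Sobolev solutions when $h\neq0$.

### 2.5 Sharp Constants and Relation to Minimal Energy (OT)

Let $\mathcal C(m,\kappa)$ be the class of densities $e^{-V}$ with $V\in C^2$ and $mI\preceq\nabla^2V\preceq\kappa mI$, where $m>0$.

**Theorem 2.5.** *Let $\rho\in\mathcal C(m,\kappa)$ and $u=\mathcal U_\rho h$, and let $A$ be the antisymmetric part of $Du$. Whenever the right-hand sides are finite,*
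$$\|Du\|_2^2+m\|u\|_2^2\le\frac{\kappa+\kappa^{-1}}2\|h\|_2^2,\qquad \|A\|_2\le\frac{\kappa^{1/2}-\kappa^{-1/2}}2\|h\|_2, \tag{8}$$
$$\|Du\|_p\le C_p\sqrt\kappa\log(e\kappa)\|h\|_p,\qquad \|Du\|_\infty\le C\sqrt{\kappa/m}\,\log(e\kappa)\operatorname{Lip}(h). \tag{9}$$
*Here $C$ is universal and $C_p$ depends only on $p$.*

By Bochner's identity, the minimal-energy velocity satisfies the first inequality in (8) with constant $1$. One might hope for a universal constant for two-parameter flows as well. There is none.

**Theorem 2.6.** *For every $\kappa\ge1$ and $p$, there are $d$, $m$, a smooth $\rho\in\mathcal C(m,\kappa)$, and a nonzero centered quadratic polynomial $h$ such that*
$$\|D\,\mathcal U_\rho h\|_p\ge c_p\sqrt\kappa\,\|h\|_p .$$
*Here $c_p>0$ depends only on $p$, and one can take $c_2=1/100$. Moreover, $h=\delta_\rho w$ for a linear shear $w$ with $|Dw|=1$.*

The exponent $1/2$ is therefore optimal for every $p$, and the best constant for $p=2$ lies between $\sqrt\kappa/100$ and $\sqrt\kappa$.

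Integrating (8) along a path of densities gives a stability estimate that includes the Jacobian.

**Corollary 2.7.** *The Kim–Milman maps $\Psi_0,\Psi_1$ of $\mu_0,\mu_1\in\mathcal C(m,\kappa)$ satisfy*
$$\int\big(|\Psi_1-\Psi_0|^2+|D\Psi_1-D\Psi_0|^2\big)d\nu\le\frac{\kappa+\kappa^{-1}}{2m}\big(\mathrm{KL}(\mu_0\|\mu_1)+\mathrm{KL}(\mu_1\|\mu_0)\big).$$

## 3 Conclusions and Limitations

*Conclusions.* The flow-matching two-parameter flow gains one derivative over $\partial_t\log\rho$, and no admissible field has a smaller $W^{1,p}$ norm by more than a dimension-free factor. For strongly log-concave marginals, the worst-case $L^2$ Jacobian bound has order $\sqrt\kappa$.

*Limitations.* The theorems concern the exact flow-matching velocity. For learned velocities we prove only Proposition 2.3. We do not know whether the logarithms in (9) are needed. The dimension in Theorem 2.6 depends on $\kappa$, so better rates may hold in fixed dimension.

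## A Details about assumptions and examples

### A.1 The earlier assumptions imply ours

Suppose that (2) is $C^2$ up to $s=1$, with $\nabla v$ and $\nabla^2v$ bounded. Then (A1) holds, and $\rho$ is positive and continuous. Put $\widetilde V_\tau=-\log(\rho*\mathcal N(0,\tau I))$ and $G_\tau=\nabla\widetilde V_\tau$. By (2) with $\tau=(1-s)^2/s^2$, the first two derivatives of $G_\tau$ are $O(\tau^{-1/2})$ on $(0,1]$. The heat equation gives
$$\partial_\tau G+(G\cdot\nabla)G=\tfrac12\Delta G.$$
Along the characteristics $\dot x=G_\tau(x)$, the field $G$ therefore changes by a bounded amount, and distances change by a bounded factor. Following two characteristics to $\tau=1$ yields
$$|G_\tau(x)-G_\tau(y)|\le C(1+|x-y|).$$
For a fixed mollifier $\eta$, the Hessian of $\widetilde V_\tau*\eta$ and the gradient of $\widetilde V_\tau-\widetilde V_\tau*\eta$ are thus bounded uniformly in $\tau$. Letting $\tau\to0$ gives (A2) with $W=V*\eta$.

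### A.2 Log-Lipschitz perturbations

Brigati and Pedrotti (2025, Theorem 1.4) prove the following. A density whose potential is the sum of an $\alpha$-convex function, $\alpha>0$, and a $K$-Lipschitz function is the image of $\nu$ under a map with Lipschitz constant $\alpha^{-1/2}\exp(K^2/(2\alpha)+2K/\sqrt\alpha)$.

Let $mI\preceq\nabla^2W\preceq MI$ and $\operatorname{Lip}(F)\le K$. Taking $\alpha=m+s^2/(1-s)^2$ shows that $\pi_{x,s}$ has Poincaré constant at most $C(m,K)(1-s)^2$. By (2), this bounds $Dv$ for $s\le1/2$.

Integration by parts gives $s\nabla V_s=\mathbb E_\pi\nabla V$, and hence
$$Dv=\frac1s\Big(I-\frac{\operatorname{Cov}_\pi(\nabla V,X)}{1-s}\Big). \tag{10}$$
The covariance has operator norm at most $C(M(1-s)+K)(1-s)$. This bounds $Dv$ for $s\ge1/2$.

### A.3 Two cases in which (1) is infinite

For the kink example, $V_s'((1-s)z)=s^{-1}\mathbb E_\pi V'$ converges, as $s\to1$, to $\mathbb E\operatorname{sign}(z+\zeta)$ with $\zeta\sim\mathcal N(0,1)$. The limit is not affine. A second difference gives $\|V_s'''\|_\infty\gtrsim(1-s)^{-2}$, so $\|\nabla^2v\|_\infty\gtrsim(1-s)^{-1}$.

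For $\rho=\nu$ on $\mathbb R$, take $h=\sum_{j\ge1}j^{-1}H_{4^j}$, where $H_k$ are the orthonormal Hermite polynomials. Mehler's formula and (3) give $\|Db\|_2\gtrsim2^j/j$ when $2^{-j-1}\le1-s\le2^{-j}$. Thus $\int_0^1\|Db\|_2\,ds=\infty$, although $h\in L^2(\nu)$.

## B Proofs

### B.1 A dimension-free div–curl inequality

Let $\mu=e^{-W}dx$ with $W$ smooth. Write $H=\nabla^2W$, $\delta=\delta_\mu$ and $L=\delta\nabla$. The operator $\delta$ acts on matrices by rows, and $L$ acts on vectors by components. For $Dw=S+A$, direct differentiation gives
$$\nabla\delta w=\delta(Dw^\top)+Hw,\qquad Lw=\nabla\delta w+2\delta A-Hw. \tag{11}$$
Pairing the first identity with $w\in C_c^\infty$ gives Bochner's identity
$$\|\delta w\|_2^2=\|S\|_2^2-\|A\|_2^2+\int w\cdot Hw\,d\mu. \tag{12}$$

**Lemma B.1.** *Let $\mu=e^{-W-F}dx$, where $W\in C^2$, $\|\nabla^2W\|_{\rm op}\le\lambda^2$, $\operatorname{Lip}(F)\le\lambda$ and $\lambda>0$. Then*
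$$\|\delta_\mu w\|_p\le C_p\big(\|Dw\|_p+\lambda\|w\|_p\big), \tag{13}$$
$$\|Dw\|_p\le C_p\big(\|\delta_\mu w\|_p+\|A\|_p+\lambda\|w\|_p\big) \tag{14}$$
*whenever the respective right-hand side is finite, with derivatives understood in distributions. The constant depends only on $p$.*

*Proof.* *Step 1: Reductions.* The density is locally bounded above and below, and its logarithm is locally Lipschitz. Cutting off and mollifying therefore extends both inequalities from $C_c^\infty$ to the stated class.

By scaling, take $\lambda=1$. Mollifying $W$ at unit scale makes it smooth and increases $\operatorname{Lip}(F)$ to at most $2$. The substitution $\tilde w=e^{-F/p}w$ is an isometry from $L^p(\mu)$ to $L^p(e^{-W})$, and
$$e^{F/p}D\tilde w=Dw-\tfrac1p\,w\otimes\nabla F,\qquad e^{F/p}\delta_{e^{-W}}\tilde w=\delta_\mu w-(1-\tfrac1p)\nabla F\cdot w.$$
It thus suffices to treat $F=0$, smooth $W$, and $w\in C_c^\infty$. The measure need not be finite.

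*Step 2: Riesz transforms.* The operator $L$ is essentially self-adjoint on $C_c^\infty$, and its semigroup contracts $L^p$. Bakry's theorem states that if $H\succeq-rI$ and $r>0$, then
$$\|\nabla(r+L)^{-1/2}\|_{p\to p}\le C_p;$$
see Carbonaro and Dragičević (2013, Corollary 4). In particular, $\|\nabla(r+L)^{-1}\|_{p\to p}\le C_pr^{-1/2}$ for $r\ge1$.

Put $R=\nabla(1+L)^{-1/2}$. For a standard Gaussian vector $g$ and any matrix $M$, the Kahane–Khintchine inequality gives $\mathbb E|M^\top g|^p\asymp_p|M|^p$. Applying Bakry's theorem to $g\cdot w$ and averaging shows that $R$ maps vector fields to matrix fields with norm at most $C_p$. By duality, $R^*=(1+L)^{-1/2}\delta$ is bounded in the same way.

We also need $\widetilde R=(1+L)^{-1/2}\nabla$. The commutation $\nabla Lf=L\nabla f+H\nabla f$ gives, for $f\in C_c^\infty$,
$$(r+L)^{-1}\nabla f=\nabla(r+L)^{-1}f+(r+L)^{-1}H\nabla(r+L)^{-1}f.$$
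Here essential self-adjointness justifies inverting $r+L$ on distributional solutions in $L^2$. Integrating against $\pi^{-1}(r-1)^{-1/2}dr$ over $(1,\infty)$ yields
$$\|\widetilde R-R\|_{p\to p}\le C_p\int_1^\infty(r-1)^{-1/2}r^{-3/2}\,dr\le C_p'.$$

*Step 3: Conclusion.* By (11),
$$Dw=R\widetilde R\,\delta w+2RR^*A+R(1+L)^{-1/2}(I-H)w,$$
which proves (14). Since $Lw=\delta Dw$, we also have
$$\delta w=\widetilde R^*(1+L)^{1/2}w=\widetilde R^*\big((1+L)^{-1/2}w+R^*Dw\big),$$
which proves (13). ∎

When $H$ is bounded, (12) now extends to $H^1(\mu)$ by density.

### B.2 Proof of Proposition 2.2

*The flow.* We have $\mathbb E|v(I_s,s)|\le\mathbb E|X-a|$. Together with (A1), this gives
$$|v(x,s)|\le K(1+|x|), \tag{15}$$
where $K$ depends on $d$, $\ell$ and the first moment. The flow thus extends to $s=1$, and its transition maps and their inverses are $e^\ell$-Lipschitz. Uniqueness for the continuity equation with a Lipschitz field gives $(\Phi_s)_\sharp\nu=\rho_s$ (Ambrosio et al., 2005, Section 8.1).

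*The $L^p$ bound.* By (2) and (A1), for all $x$ and $0<s<1$,
$$\operatorname{Cov}_{\pi_{x,s}}(X)\preceq\theta_s^2I,\qquad\theta_s^2=(1+\ell)(1-s)^2/s.$$
Every exponential tilt of $\pi_{x,s}$ equals some $\pi_{x',s}$. The logarithmic Laplace transform therefore has Hessian at most $\theta_s^2I$. Writing $\bar X=X-\mathbb E_\pi X$, we obtain
$$\mathbb E_\pi e^{\xi\cdot\bar X}\le e^{\theta_s^2|\xi|^2/2}. \tag{16}$$
Apply Hölder's inequality to $\mathbb E_\pi[h\,e\cdot\bar X]$ and take the supremum over unit vectors $e$. This gives
$$|b|\le C(p,\ell)\,s^{-1/2}(\mathbb E_\pi|h|^p)^{1/p}.$$
By (4) and Minkowski's inequality,
$$\Big\|\sup_{s\le1}|U_s|\Big\|_{L^p(\nu)}\le e^\ell\int_0^1\|b\|_p\,ds\le C(p,\ell)\|h\|_p. \tag{17}$$

*Smoothness.* Let $h$ be bounded. The entries of $\nabla^kb$ for $k\ge0$, and of $\nabla^kv$ for $k\ge2$, equal $s^k(1-s)^{-2k-1}$ times a joint cumulant under $\pi$. This cumulant involves $k+1$ coordinates of $X$, together with $h$ in the case of $b$. By (16), these entries are
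$$O\big(s^{(k-1)/2}(1-s)^{-k}\big)$$
uniformly in $x$. Formula (4) now gives claim 1.

Since $b$ is bounded near $s=1$ and $\partial_sU_s=Dv\,U_s+b$, the fields $U_s$ converge uniformly. The maps $\Phi_s^{-1}$ converge locally uniformly, which proves claim 2.

*The divergence.* For $\varphi\in C_c^\infty$, put $\varphi_s=\varphi\circ\Phi_s^{-1}$. Then $\partial_s\varphi_s=-v\cdot\nabla\varphi_s$, and $X-a-v(I_s,s)=\bar X/(1-s)$. Consequently,
$$\frac d{ds}\mathbb E[h(X)\varphi_s(I_s)]=\int\nabla\varphi_s\cdot b\,d\rho_s=\int\nabla\varphi\cdot J_s^{-1}b(\Phi_s,s)\,d\nu.$$
The expectation vanishes at $s=0$ because $h$ is centered. Integrating and using (4) gives
$$\int\varphi_sh_s\,d\rho_s=\int\nabla\varphi_s\cdot u_s\,d\rho_s.$$
For fixed $s<1$, the function $\varphi_s$ is an arbitrary test function. This proves claim 3 for $s<1$. Letting $s\to1$ with a fixed test function proves it at $s=1$. ∎

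### B.3 Proof of Proposition 2.3

Differentiate $\partial_sU_s=Dv(\Phi_s,s)U_s+b(\Phi_s,s)$ in $a$. Use $Du_s\circ\Phi_s=(D_aU_s)J_s^{-1}$ and $\partial_sJ_s^{-1}=-J_s^{-1}Dv$. Along each trajectory,
$$\frac d{ds}Du_s=[Dv,Du_s]+(u_s\cdot\nabla)Dv+Db,\qquad Du_0=0. \tag{18}$$
For any matrix $M$,
$$\langle M,[Dv,M]\rangle=\operatorname{tr}\big(Dv\,(MM^\top-M^\top M)\big)\le\omega|M|^2.$$
Grönwall's and Minkowski's inequalities give (5).

If $v$ and $b$ are gradients, the last two terms of (18) are symmetric, and so is $[Dv,A_s]$. The antisymmetric part of (18) is therefore
$$\frac d{ds}A_s=[Dv,S_s].$$
In an eigenbasis of $Dv$, the right-hand side has entries $(\lambda_i-\lambda_j)(S_s)_{ij}$. Its norm is at most $\omega|S_s|$, and (6) follows. ∎

### B.4 Proof of Theorem 2.4

*Step 1: Part (a).* First let $h$ be bounded. By (2),
$$\|\nabla^2V_s\|_{\rm op}\le\frac{1+\ell}{1-s}.$$
Apply (14) to $\rho_s$ with $F=0$. Proposition 2.2 and Jensen's inequality $\|h_s\|_p\le\|h\|_p$ give
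$$\|S_s\|_p\le C\big(\|A_s\|_p+(1-s)^{-1/2}\|h\|_p\big).$$
Insert this into (6), using $\omega\le2\ell$. The function $\|A_s\|_p$ is locally bounded on $[0,1)$, and the singularity is integrable. Grönwall's inequality yields
$$\sup_{s<1}\|A_s\|_p\le C(p,\ell)\|h\|_p.$$

Both $u_s\to u$ and $\rho_s\to\rho$ locally uniformly, and $\rho$ is positive and continuous. Weak lower semicontinuity on balls therefore gives the same bound for the distributional antisymmetric part of $Du$. Now apply (14) to $\rho$, using (A2), $\lambda=\ell$ and $\delta_\rho u=h$. This proves the upper bound in (7).

Bounded centered functions are dense among centered functions in $L^p(\rho)$. Linearity and (17) extend the upper bound and the identity $\delta_\rho u=h$ to all $h$. The lower bound in (7) follows from (13).

*Step 2: The equivalences.* Statement 3 implies statement 1, by differentiating $\int\varphi\circ\Psi_t\,d\nu$ for test functions $\varphi$. Statement 1 implies statement 2 by (13), with $h=\delta_\rho w$.

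Assume statement 2. By (15), $|\Phi(a,t,s)|\le K'(1+|a|)$ uniformly, so every moment of $\rho(t)$ is bounded in $t$. By Hölder's inequality and weak continuity, $t\mapsto\rho(t)$ is an indefinite Bochner integral of $h\rho$ in $L^1((1+|y|)dy)$. In particular, $h(t)$ is centered for almost every $t$.

Fix a closed ball $B$ and $s_0<1$. We have
$$\mathbb E_\pi X=\frac{\int y\,k\,\rho(t,dy)}{\int k\,\rho(t,dy)},\qquad k=\exp\Big(-\frac{|x-sy|^2}{2(1-s)^2}\Big)\le1.$$
By tightness, the denominator is bounded below on $B\times[0,s_0]$, uniformly in $t$. Hence $t\mapsto v(\cdot,t,\cdot)$ is absolutely continuous and almost everywhere differentiable in $C(B\times[0,s_0])$, with derivative (3).

For fixed $a$, choose $B$ to contain all trajectories issued from $a$. Subtract the flow equations at two physics times and apply Grönwall's inequality. It follows that $t\mapsto\Phi(a,t,s_0)$ is absolutely continuous. At each time where $v$ is differentiable as above, its difference quotients converge to the solution (4) of the linearized equation. Thus
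$$\Phi(a,t',s_0)-\Phi(a,t,s_0)=\int_t^{t'}U_{s_0}(a;r)\,dr.$$
By (17) and Fubini's theorem, $\int_0^T\sup_s|U_s(a;r)|\,dr<\infty$ for almost every $a$. Dominated convergence as $s_0\to1$, together with part (a), proves statement 3 with $u=\mathcal U_\rho h$. Since $\Psi_t$ is bi-Lipschitz, this determines $u$ almost everywhere.

*Step 3: Uniqueness of trajectories.* Suppose that $\operatorname{Law}(Y_r)\le K\rho(r)$. For a partition $(t_j)$ of $[0,t]$, set
$$Z_r=\Psi_r\Psi_{t_j}^{-1}(Y_{t_j}),\qquad t_j\le r<t_{j+1}.$$
Then $\operatorname{Law}(Z_r)\le K\rho(r)$, and $Z$ almost surely solves the same equation as $Y$ on each interval. Telescoping gives
$$\mathbb E|\Psi_t^{-1}(Y_t)-\Psi_0^{-1}(Y_0)|\le e^\ell\int_0^t\mathbb E|u(Y_r,r)-u(Z_r,r)|\,dr. \tag{19}$$
Also, $\mathbb E|Y_r-Z_r|\le2K\int_{t_j}^r\|u\|_1$, which tends to zero with the mesh. Approximate $u$ in $L^1(\rho(r)\,dx\,dr)$ by a continuous compactly supported field. The two bounds on the laws control the approximation error uniformly over partitions. The right-hand side of (19) therefore tends to zero. ∎

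### B.5 Proof of Theorem 2.5

By approximation and lower semicontinuity as in B.4, we may take $h$ bounded and pass from $s<1$ to $s=1$ at the end. Truncating and recentering $h$ does not increase its Lipschitz constant.

*Step 1: Bounds on $Dv$.* The Cramér–Rao and Brascamp–Lieb inequalities give
$$\Big(\kappa m+\frac{s^2}{(1-s)^2}\Big)^{-1}I\preceq\operatorname{Cov}_\pi(X)\preceq\Big(m+\frac{s^2}{(1-s)^2}\Big)^{-1}I.$$
With $q_m(s)=(1-s)^2+s^2/m$, equation (2) turns this into
$$\tfrac12(\log q_{\kappa m})'I\preceq Dv\preceq\tfrac12(\log q_m)'I,\qquad q_m^{-1}I\preceq\nabla^2V_s\preceq q_{\kappa m}^{-1}I. \tag{20}$$
In particular, Assumption 2.1 holds and $\int_0^1\omega\le\frac12\log\kappa$.

*Step 2: Proof of (8).* By (12), (20) and Proposition 2.2,
$$\|S_s\|_2^2+q_m(s)^{-1}\|u_s\|_2^2\le\|h\|_2^2+\|A_s\|_2^2. \tag{21}$$
Put $y(s)=\int_0^s\omega\|S_\sigma\|_2\,d\sigma$. By (6), $\|A_s\|_2\le y(s)$, and hence $y'\le\omega\sqrt{\|h\|_2^2+y^2}$. Integration gives
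$$\|A_s\|_2\le\|h\|_2\sinh\big(\tfrac12\log\kappa\big).$$
Add $\|A_s\|_2^2$ to both sides of (21), use $1+2\sinh^2(\frac12\log\kappa)=\frac12(\kappa+\kappa^{-1})$, and let $s\to1$.

*Step 3: Bounds on the source terms.* Dilating $X$ amounts to a change of schedule and multiplies $\Phi_1$ and $U_1$ by the dilation factor. We may therefore take $m=1$. Since $\frac12\le q_1\le1$, (20) gives
$$\|J_sJ_\sigma^{-1}\|_{\rm op}\le\sqrt2\quad(\sigma\le s),\qquad e^{\int_s^1\omega}\le\sqrt{2+2\kappa(1-s)^2}. \tag{22}$$

By Caffarelli (2000), $\pi$ is the image of $\nu$ under a $\sqrt2(1-s)$-Lipschitz map. The Gaussian $L^q$ Poincaré inequality (Pisier, 1986) then gives
$$\|f-\mathbb E_\pi f\|_{L^q(\pi)}\le C_q(1-s)\|\nabla f\|_{L^q(\pi)},\qquad1\le q<\infty. \tag{23}$$
Let $B$ be symmetric with $|B|=1$, so that $\mathbb E_\pi|B\bar X|^2\le2(1-s)^2$. Apply (23) first to $|B\bar X|$ and then to $\bar X\cdot B\bar X$. The centered quadratic form has $L^q$ norm at most $C_q(1-s)^2$. By duality, for scalar $g$,
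$$|\operatorname{Cov}_\pi(g,X)|\le C_p(1-s)\|g\|_{L^p(\pi)},\qquad|\operatorname{Cov}_\pi(g,\bar X^{\otimes2})|\le C_p(1-s)^2\|g\|_{L^p(\pi)}. \tag{24}$$
One may center $g$ on the right. Differentiating (3), (2) and (10) gives, for a fixed vector $e$,
$$Db=\frac{s\operatorname{Cov}_\pi(h,\bar X^{\otimes2})}{(1-s)^3},$$
$$(e\cdot\nabla)Dv=\frac{s^2\operatorname{Cov}_\pi(e\cdot X,\bar X^{\otimes2})}{(1-s)^5}=-\frac{\operatorname{Cov}_\pi(e\cdot\nabla V,\bar X^{\otimes2})}{(1-s)^3}.$$
Combining these formulas with (4) and (22)–(24) yields
$$\|u_s\|_p+(1-s)\|Db\|_p\le C_p\|h\|_p,\qquad\|u_s\|_\infty+\|Db\|_\infty\le C\operatorname{Lip}(h),$$
$$|(e\cdot\nabla)Dv|\le C|e|\min\{\kappa,(1-s)^{-2}\}.$$

*Step 4: Proof of (9).* The Lipschitz bound follows from (5), because
$$\int_0^1\sqrt{1+\kappa(1-s)^2}\,\min\{\kappa,(1-s)^{-2}\}\,ds\le C\sqrt\kappa\log(e\kappa).$$
For finite $p$, use (5) only up to $s_*=1-\kappa^{-1/2}$:
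$$\|Du_{s_*}\|_p\le C_p\sqrt\kappa\,\|h\|_p\int_0^{s_*}\frac{ds}{1-s}\le C_p\sqrt\kappa\log(e\kappa)\|h\|_p.$$
On $[s_*,1]$ we have $\int\omega\le\log2$ and $\|\nabla^2V_s\|_{\rm op}\le2\kappa$. Inequality (14) gives
$$\|Du_s\|_p\le C_p\big(\|A_s\|_p+\sqrt\kappa\,\|h\|_p\big).$$
The proof of (6), started at $s_*$, gives $\|A_s\|_p\le\|A_{s_*}\|_p+\int_{s_*}^s\omega\|S_\sigma\|_p\,d\sigma$. Grönwall's inequality completes the proof. ∎

### B.6 Proof of Theorem 2.6

For $\kappa\le6$, take $\rho=\nu$ on $\mathbb R^2$ and $h(x_0,z)=x_0z$. Then $u=\frac12(z,x_0)$ and $w=(z,0)$, which suffices. From now on, fix $\kappa>6$ and put $\beta=\kappa/6$.

*Step 1: The density.* Use coordinates $(x_0,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^n$. Define
$$G_n(y)=2\big(\sqrt{|y|^2+n}-\sqrt{2n}\big),\qquad\psi_n(g)=\beta\sqrt n\Big(\sqrt{1+g^2/\sqrt n}-1\Big),$$
and set
$$\chi_n=e^{-\psi_n},\qquad f=\chi_n(z+G_n(y)),\qquad\rho\propto f\nu,\qquad h=x_0z.$$
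We have
$$|\nabla G_n|\le2,\qquad\|\nabla^2G_n\|_{\rm op}\le2n^{-1/2},\qquad|\psi_n'|\le\beta n^{1/4},\qquad0\le\psi_n''\le\beta.$$
Therefore
$$(1-2\beta n^{-1/4})I\preceq\nabla^2V\preceq(1+5\beta+2\beta n^{-1/4})I.$$
Since $1+5\beta<\kappa$, for large $n$ we have $\rho\in\mathcal C(m,\kappa)$ with $m\in[\frac12,1]$. The coordinate $x_0$ is an independent standard Gaussian. Hence $h$ is centered, and $h=\delta_\rho w$ for the shear $w=(z,0,0)$.

*Step 2: The first component of $u$.* Use the schedule $cX+\sqrt{1-c^2}\,a$, with $c\in[0,1]$. Put $f_c(x)=\mathbb Ef(cx+\sqrt{1-c^2}\,\zeta)$, where $\zeta\sim\nu$, and let $h_c$ be the corresponding conditional expectation of $h$. The velocity (2) and its perturbation (3) become $c^{-1}\nabla\log f_c$ and $c^{-1}\nabla h_c$.

Let $(x_0,z_c,y_c)$ be a trajectory, and denote derivatives in $c$ by primes. Independence and the conditional mean formula give
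$$h_c=c\,x_0\,g_c,\qquad g_c=cz_c+(1-c^2)z_c'.$$
The $x_0$-component of the velocity vanishes identically. Thus the $x_0$-component of $u$, evaluated at the endpoint of the trajectory, is
$$u_n^0=\int_0^1g_c\,dc=3\int_0^1cz_c\,dc-z_c\big|_{c=0}. \tag{25}$$

*Step 3: The limit $n\to\infty$.* Write $y=(\sqrt n+r/\sqrt2)e$ with $|e|=1$. By rotational symmetry, $e$ is constant along trajectories. The pair $(z,r)$ moves in the half-plane $r>-\sqrt{2n}$ with velocity
$$B_n(z,r,c)=\frac{\mathbb E\big[\chi_n'(\Xi)\,\big(1,\ \sqrt2\,e\cdot\nabla G_n(Y)\big)\big]}{\mathbb E\chi_n(\Xi)},$$
where
$$Y=cy+\sqrt{1-c^2}\,\zeta_y,\qquad\Xi=cz+\sqrt{1-c^2}\,\zeta_z+G_n(Y).$$
Expand $|Y|^2$ and apply the central limit theorem and the law of large numbers. For fixed $(z,r,c)$,
$$G_n(Y)\Rightarrow\mathcal N(c^2r,\,1-c^4),\qquad\sqrt2\,e\cdot\nabla G_n(Y)\to2c\quad\text{in probability}.$$
The second variable is bounded. The functions $\chi_n$ converge to $e^{-\beta g^2/2}$ in $C^1_{\rm loc}$. They and their derivatives are uniformly bounded, because $|\psi_n'|^2\le2\beta\psi_n$. A Gaussian integral now gives
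$$B_n\to-k\,(1,2c),\qquad k=\frac{cz+c^2r}{N_c},\qquad N_c=\beta^{-1}+2-c^2-c^4. \tag{26}$$

In this schedule, (20) places the eigenvalues of $I-\nabla^2\log f_c$ between $(1-c^2+c^2/m)^{-1}$ and $(1-c^2+c^2/(\kappa m))^{-1}$. Hence $\nabla^2\log f_c=O(c^2)$ in operator norm, and $B_n$ is Lipschitz in $(z,r)$, uniformly in $n$ and $c$.

The values $B_n(0,0,c)$ are also uniformly bounded. Indeed, $|G_n(Y)|\le2\big||Y|^2-n\big|/\sqrt{2n}$ makes the corresponding variables $\Xi$ tight, so the denominator is bounded below.

Grönwall's inequality and dominated convergence show that trajectories with a fixed endpoint at $c=1$ converge uniformly to those of (26). By (25), the functions $u_n^0(z,r)$ are uniformly Lipschitz and converge locally uniformly. Their limit $u_\infty^0$ is linear and is given by (25) for the system (26).

*Step 4: The linear system.* Consider
$$z'=-k,\qquad r'=-2ck,\qquad(z_1,r_1)=(1,2).$$
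Both coordinates increase as $c$ decreases, so $k\ge0$. From
$$z_c=1+\int_c^1k\,d\gamma,\qquad r_c=2+\int_c^12\gamma k\,d\gamma,$$
we obtain $2cz_c\le r_c\le2z_c$.

The lower bound on $r_c$ gives $-z_c'\ge-\frac{N_c'}{2N_c}z_c$. Since $N_1=\beta^{-1}$, it follows that $z_c\ge\sqrt{\beta N_c}$.

The upper bound on $r_c$, together with $N_c\ge(1-c^2)(2+c^2)$, gives
$$g_c=cz_c-(1-c^2)k\ge\frac{c(1-c)^2}{2+c^2}\,z_c\ge\sqrt\beta\,c(1-c)^2\sqrt{\frac{1-c^2}{2+c^2}}\ge\sqrt{\frac\beta2}\,c(1-c)^{5/2}.$$
Integration yields $u_\infty^0(1,2)\ge\frac4{63}\sqrt{\beta/2}$. By linearity and the Cauchy–Schwarz inequality,
$$\big((\partial_zu_\infty^0)^2+2(\partial_ru_\infty^0)^2\big)^{1/2}\ge\frac{u_\infty^0(1,2)}{\sqrt3}\ge\frac{2\sqrt\kappa}{189}.$$

*Step 5: Return to finite dimension.* By Stirling's formula for the chi density, the density of $(z,r)$ under $\rho$ converges locally uniformly to the probability density proportional to
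$$\exp\big(-\tfrac12(z^2+r^2+\beta(z+r)^2)\big).$$
Since $|\nabla r|^2=2$, we have $|Du|^2\ge(\partial_zu_n^0)^2+2(\partial_ru_n^0)^2$. Weak lower semicontinuity on an increasing sequence of discs gives
$$\liminf_{n\to\infty}\|Du\|_p\ge\frac{2\sqrt\kappa}{189}.$$
Because $f\le1$, the moments of $z$ converge to those of a centered Gaussian of variance at most one. Thus $\limsup_n\|h\|_p\le\gamma_p^2$, where $\gamma_p$ is the $L^p$ norm of a standard normal variable. As $2/189>1/100$, every sufficiently large $n$ proves the theorem with $c_p=1/(100\gamma_p^2)$. ∎

### B.7 Proof of Corollary 2.7

The densities $\rho(t)\propto\mu_0^{1-t}\mu_1^t$ belong to $\mathcal C(m,\kappa)$. The function $g=\log(\mu_1/\mu_0)$ grows at most quadratically, so Theorem 2.4(b) applies with $h(t)=g-\mathbb E_{\rho(t)}g$. Moreover,
$$\int_0^1\|h(t)\|_2^2\,dt=\int_0^1\frac d{dt}\mathbb E_{\rho(t)}g\,dt=\mathrm{KL}(\mu_0\|\mu_1)+\mathrm{KL}(\mu_1\|\mu_0).$$
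By (20), the bi-Lipschitz map $\Psi_t$ has Lipschitz constant at most $m^{-1/2}$. The chain rule and (8) give
$$\|u\circ\Psi_t\|_{H^1(\nu)}^2\le\|u\|_2^2+m^{-1}\|Du\|_2^2\le\frac{\kappa+\kappa^{-1}}{2m}\|h(t)\|_2^2.$$
The claim follows from $\Psi_1-\Psi_0=\int_0^1u(\cdot,t)\circ\Psi_t\,dt$ and Jensen's inequality. ∎
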